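# How Many Strata Does Best Arm Identification with Contextual Information Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget best arm identification (BAI) with contextual information under a small gap. Part of the gain from contexts comes from letting the sampling probabilities vary with the context. Experiments usually let them vary only across a few strata. We ask how many optimally chosen strata are needed to keep a fraction $\eta$ of the optimal error exponent among asymptotically invariant strategies. With $K$ arms, the worst-case answer is $(1-\eta)^{-(K-1)/2}$, up to a factor between $e^{-1/2}$ and $10K^2$, for every $K\ge2$ and $\eta\in(0,1)$. Moreover, as $m\to\infty$, the worst-case efficiency of $m$ strata is $(1+o(1))(1-m^{-2/(K-1)})$, uniformly in $K$. We first derive the lower bound and show that its exponential rate persists for arbitrary adaptive strategies. We then construct matching strata from sampling vectors drawn from Jeffreys' prior. Both bounds rest on exact identities for the $\chi^2$ divergence.

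## 1 Introduction

In BAI with contextual information, an experimenter observes a context, chooses one of $K$ treatment arms, and observes a reward. After $T$ rounds she recommends the arm whose mean reward, averaged over contexts, she believes to be largest. Kato, Imaizumi, Ishihara and Kitagawa (2022) study the error exponent of this problem when the gaps between arms are small. They show that contexts give an efficiency gain, in part because the sampling probabilities can follow the conditional variances of the rewards.

Their target allocation may take a different value at every context. A trial protocol usually fixes a few strata and one vector of sampling probabilities in each (Hahn, Hirano and Karlan, 2011; Tabord-Meehan, 2023). The final analysis can still adjust for the whole context, but it cannot recover observations that were spent on the wrong arms. This paper asks how many strata are needed to keep the gain.

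Let $m_K(\eta)$ be the least number of strata that guarantees a fraction $\eta$ of the optimal exponent, whatever the context distribution and the conditional variances. The strata may be tailored to both. The comparison is among the asymptotically invariant strategies of Kato et al. We prove that

$$
e^{-1/2}\,(1-\eta)^{-(K-1)/2}\;\le\; m_K(\eta)\;\le\;10K^2\,(1-\eta)^{-(K-1)/2}.
$$

Neither the number of contexts nor their dimension enters. The number of arms enters exponentially. Guaranteeing 90% efficiency takes at least 61 strata with five arms, and more than 60,000 with eleven.

The proof treats stratification as quantization of the probability simplex under the $\chi^2$ divergence. This divergence is not symmetric and it blows up at the boundary, yet the problem has two exact invariances.

- If a sampling vector is drawn from Jeffreys' prior, its divergence from a target vector has the same law for every target. Given the divergence, the expected variance inflation is the same for every arm. This gives the upper bound.
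- For each integer $n$, there is a distribution of targets under which the $n$-th inverse moment of $1+\chi^2$ is the same for every sampling vector. This gives the lower bound.

To our knowledge, the number of strata needed for efficient multi-arm allocation has not been bounded before. The closest quantitative results concern quantization under the Kullback–Leibler (KL) divergence. They have the same power of $m$ for fixed $K$, with constants whose gap grows with $K$. Our bounds identify the base of the exponential at every efficiency level.

**Organization.** Section 2 sets up the problem, and Section 3 states the lower bounds. Section 4 constructs the strategy, and Section 5 proves that it matches them. Sections 6 and 7 discuss related work and extensions. The appendices prove the results of Section 3.

## 2 Problem Setting

We use a Gaussian location-shift class in the sense of Kato et al. (2022, Definition 3.8). An *environment* consists of a finite context set $\mathcal X$ of any size, a distribution $\zeta$ on $\mathcal X$ with full support, and standard deviations $\sigma^a(x)>0$ for $a\in[K]$, $x\in\mathcal X$. The experimenter knows the environment. The conditional means $\mu=(\mu^a(x))$ are unknown and arbitrary.

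In round $t$, a context $X_t\sim\zeta$ is drawn independently of the past. The experimenter chooses $A_t\in[K]$ and observes $Y_t\sim\mathcal N(\mu^{A_t}(X_t),\sigma^{A_t}(X_t)^2)$. After round $T$ she recommends $\widehat a_T$. Let $\bar\mu^a=\sum_x\zeta(x)\mu^a(x)$. We consider only $\mu$ with a unique best arm $a^*(\mu)$, and write $\Delta(\mu)$ for the gap between the two largest $\bar\mu^a$. The *small-gap exponent* of a strategy is

$$
\Gamma=\liminf_{\Delta\to0}\ \inf_{\mu:\,\Delta(\mu)\ge\Delta}\ \liminf_{T\to\infty}\ -\frac1{\Delta^2T}\log\mathbb P_\mu\big(\widehat a_T\ne a^*(\mu)\big).
$$

**Definition 2.1 ($m$-strata strategy).** A strategy uses $m$ strata if there is a fixed map $f:\mathcal X\to[m]$ such that the law of $A_t$, given the past and $X_t$, depends on $X_t$ only through $f(X_t)$. The recommendation may use all the data, including the full contexts.

Taking $m=|\mathcal X|$ imposes no restriction. Let $\kappa_{T,\mu}(a|x)=T^{-1}\sum_t\mathbb P_\mu(A_t=a\mid X_t=x)$.

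**Definition 2.2 (Kato et al., 2022, Definition 3.4).** A strategy is *asymptotically invariant* if $\kappa_{T,\mu}-\kappa_{T,\nu}\to0$ for all $\mu,\nu$.

Let $\mathcal S_K$ be the set of probability vectors on $[K]$ with positive entries. An *allocation* is a map $w:\mathcal X\to\mathcal S_K$. Put

$$
V^a(w)=\sum_x\zeta(x)\frac{\sigma^a(x)^2}{w(a|x)},\qquad \Omega(w)=\max_{a\ne b}\{V^a(w)+V^b(w)\}.
$$

Let $\Omega^*=\inf_w\Omega(w)$. Let $\Omega_m^*$ and $\Lambda_m^*$ be the infima of $\Omega(w)$ and $\max_aV^a(w)$ over allocations that take at most $m$ values. Our objects of study are

$$
\mathrm{eff}_K(m)=\inf_{\text{environments}}\frac{\Omega^*}{\Omega_m^*},\qquad m_K(\eta)=\min\{m:\mathrm{eff}_K(m)\ge\eta\}.
$$

**Notation.** Throughout, $d=(K-1)/2$, logarithms are natural, and $(c)_n=c(c+1)\cdots(c+n-1)$. For $p\in[0,\infty)^K$ and $q\in\mathcal S_K$, let

$$
S(p,q)=\sum_a\frac{p_a^2}{q_a}.
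$$

This equals $1+\chi^2(p\|q)$ when $p$ is a probability vector. Jeffreys' prior is $\mathrm{Dirichlet}(\frac12,\dots,\frac12)$. We write $\beta_n=(\frac12)_n/(\frac K2)_n$.

## 3 Lower Bounds

### 3.1 Exponents of Stratified Strategies

The following proposition shows that $\Omega^*/\Omega_m^*$ is a ratio of optimal exponents. It is proved in Appendix A by standard change-of-measure arguments.

**Proposition 3.1.** *In every environment:*

1. *The supremum of $\Gamma$ over asymptotically invariant $m$-strata strategies is $1/(2\Omega_m^*)$.*
2. *Every $m$-strata strategy satisfies $\Gamma\le\frac K{K-1}\cdot\frac1{2\Lambda_m^*}$.*

### 3.2 Lower Bounds on the Number of Strata

Fix $n\ge1$, and generate a random probability vector $p$ as follows:

$$
Q\sim\mathrm{Dirichlet}(\tfrac12,\dots,\tfrac12),\qquad N\mid Q\sim\mathrm{Multinomial}(n,Q),\qquad p\mid N\sim\mathrm{Dirichlet}(2N_1,\dots,2N_K).
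$$

Here $p_a=0$ when $N_a=0$. Call the law of $p$ $\pi_n$. Under $\pi_n$, no sampling vector does better than any other in the following sense.

**Lemma 3.2.** *For every $q\in\mathcal S_K$, $\ \mathbb E_{p\sim\pi_n}\big[S(p,q)^{-n}\big]=\beta_n$.*

We use a discretization of $p$ as the vector of conditional standard deviations. This yields our first theorem. Both results are proved in Appendix B.

**Theorem 3.3 (Lower bound).** *For all $K\ge2$, $m\ge1$ and $\eta\in(0,1)$,*

$$
\mathrm{eff}_K(m)\le\inf_{n\ge1}(m\beta_n)^{1/n}\le1-(\sqrt e\,m)^{-1/d},\qquad m_K(\eta)\ge e^{-1/2}(1-\eta)^{-d}.
$$

Sampling adaptively on the rewards does not lower this rate. Let $m_K^{\rm ad}(\eta)$ be the least $m$ such that, in every environment, the supremum of $\Gamma$ over all $m$-strata strategies is at least $\eta$ times its supremum over all strategies. The next theorem is proved in Appendix C.

**Theorem 3.4 (Lower bound without invariance).** *For every $\eta\in(0,1)$,*

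$$
\liminf_{K\to\infty}\frac1K\log m_K^{\rm ad}(\eta)\ge\frac12\log\frac1{1-\eta}.
$$

### 3.3 Interpretations of the Lower Bounds

**One stratum.** Taking $n=1$ gives $\mathrm{eff}_K(1)\le1/K$. Uniform sampling has $V^a\le KV^a(w)$ for every $w$, so equality holds. Context-dependent allocation can therefore be worth a factor $K$.

**Few strata.** Theorem 3.3 implies $\mathrm{eff}_K(m)\le(1+2\log m)/(K-1)$. The guarantee grows only logarithmically in the number of strata. With ten arms, for example, the best six strata can lose 60% of the exponent.

**The benchmark.** For $K\ge3$, Kato et al. (2022, Theorem 3.6) state the closed form $w(a|x)\propto\sigma^a(x)^2$, obtained by optimizing at each $x$ separately. It does not minimize $\Omega$ in general. In the environment $\mathcal E_{1,\epsilon}$ of Appendix B it gives $\Omega\ge2$, whereas $\Omega^*\le2(1+K\epsilon)^2/K$. We compare with the true infimum and do not use that theorem.

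## 4 Proposed Strategy

### 4.1 Target Allocation and Strata

Start from a target allocation $w$, such as a minimizer of the convex function $\Omega$. Given $\eta$, set

$$
M=\Big\lceil\sqrt{8\pi K}\,\log(2K)\,(1-\eta)^{-d}\Big\rceil .
$$

1. Draw $Q^1,\dots,Q^M$ independently from Jeffreys' prior.
2. Assign each context $x$ to the $Q^j$ that minimizes $S(w(\cdot|x),Q^j)$. If the minimum exceeds $K$, assign $x$ to the uniform vector instead.
3. Combine $K+1$ outcomes of steps 1 and 2 into a single deterministic assignment $\widetilde w$, as in Step 3 of Section 5.2.

The strata are the level sets of $\widetilde w$. Steps 1 and 2 already meet the variance guarantee in expectation. Step 3 makes it hold for all arms at once.

### 4.2 Sampling and Recommendation Rules

In round $t$, draw $A_t\sim\widetilde w(\cdot|X_t)$. Let $\bar Y^a(x)$ be the average reward of arm $a$ in context $x$, or zero if there is none. Recommend an arm that maximizes

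$$
\widehat\mu^a=\sum_x\zeta(x)\bar Y^a(x).
$$

This strategy is asymptotically invariant and has $\Gamma\ge1/(2\Omega(\widetilde w))$ (Appendix A).

## 5 Optimality of the Proposed Strategy

### 5.1 Upper Bound

**Theorem 5.1 (Upper bound).** *For every environment, allocation $w$ and $\eta\in(0,1)$, there is an allocation $\widetilde w$ with at most $10K^2(1-\eta)^{-d}$ values such that*

$$
V^a(\widetilde w)\le V^a(w)/\eta\qquad\text{for all }a\in[K].
$$

*Hence $m_K(\eta)\le10K^2(1-\eta)^{-d}$.*

The guarantee holds arm by arm. It therefore also applies to allocations designed for unequal gaps or for comparisons with a control. The factor $10K^2$ matters when $m$ is small relative to $K$, but it can be avoided there by grouping arms.

**Theorem 5.2 (Efficiency of $m$ strata).** *As $m\to\infty$, uniformly in $K\ge2$,*

$$
\mathrm{eff}_K(m)=\Big(1+O\Big(\frac{\log\log m}{\log m}\Big)\Big)\big(1-m^{-2/(K-1)}\big).
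$$

In particular, $\mathrm{eff}_K(m)\sim2\log m/K$ when $1\ll\log m\ll K$.

### 5.2 Proof of the Upper Bound

We prove the following statement.

**Proposition 5.3.** *Let $\mathcal X$ be finite, $p:\mathcal X\to\mathcal S_K$, and $h_a:\mathcal X\to[0,\infty)$ for $a\in[K]$. For $\eta\in(0,1)$, there is $q:\mathcal X\to\mathcal S_K$ with at most $10K^2(1-\eta)^{-d}$ values such that*

$$
\sum_xh_a(x)\frac{p_a(x)}{q_a(x)}\le\frac1\eta\sum_xh_a(x)\qquad\text{for all }a.\tag{1}
$$

Theorem 5.1 is the case $p(x)=w(\cdot|x)$ and $h_a(x)=\zeta(x)\sigma^a(x)^2/w(a|x)$.

#### Step 1: Jeffreys' prior treats all targets and all arms alike

**Lemma 5.4.** *Let $Q$ follow Jeffreys' prior, let $p\in\mathcal S_K$, and put $S=S(p,Q)$.*

1. *$1/S\sim\mathrm{Beta}(\frac12,d)$.*
2. *For every $a$ and every measurable $\varphi\ge0$, $\ \mathbb E[\varphi(S)\,p_a/Q_a]=\mathbb E[\varphi(S)\,S]$.*

*Proof.* Write $Q=G/|G|$, where the $G_a$ are independent $\mathrm{Gamma}(\frac12,1)$ variables and $|G|=\sum_aG_a$. Then $|G|\sim\mathrm{Gamma}(\frac K2,1)$ is independent of $Q$. We use the classical integral $\mathbb E\,e^{-c^2/G_a}=e^{-2c}$ for $c\ge0$. For any $p\in(0,\infty)^K$, with $|p|=\sum_ap_a$, and any $\lambda\ge0$, it gives

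$$
\mathbb E\exp\Big(-\lambda\sum_a\frac{p_a^2}{G_a}\Big)=e^{-2\sqrt\lambda\,|p|}=\mathbb E\exp\Big(-\lambda\frac{|p|^2}{G_1}\Big).
$$

So $S(p,Q)/|G|$ and $(|p|^2/Q_1)/|G|$ have the same law. The characteristic function of $\log|G|$ never vanishes, because the Gamma function has no zeros. We may therefore cancel the independent factor $|G|$:

$$
S(p,Q)\overset{d}{=}|p|^2/Q_1.\tag{2}
$$

Since $Q_1\sim\mathrm{Beta}(\frac12,d)$, part 1 follows.

For part 2, let $\varphi$ be continuous with compact support in $(0,\infty)$, and let $\Phi'=\varphi$. By (2),

$$
\mathbb E\,\Phi(S(p,Q))=\mathbb E\,\Phi(|p|^2/Q_1).
$$

Differentiate in $\log p_a$. Both integrands have derivatives bounded by $2\sup_s|s\varphi(s)|$, so we may differentiate under the expectation. At $|p|=1$ we obtain

$$
\mathbb E[\varphi(S)\,p_a^2/Q_a]=p_a\,\mathbb E[\varphi(1/Q_1)/Q_1]=p_a\,\mathbb E[\varphi(S)S].
$$

Divide by $p_a$. The two sides define locally finite measures that agree on such $\varphi$, so they agree on all measurable $\varphi\ge0$. ∎

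#### Step 2: The expected inflation

Fix $x$ and put $S_j=S(p(x),Q^j)$. The $S_j$ are almost surely distinct. Let $q(x)$ be the vector assigned by the rule of Section 4.1, with target $p(x)$.

Conditionally on the other vectors, the event $\{q(x)=Q^j\}$ depends on $Q^j$ only through $S_j$. Apply Lemma 5.4(2) to each $j$, and use $p_a/q_a\le K$ when $q$ is uniform. This gives

$$
\mathbb E\frac{p_a(x)}{q_a(x)}\le\mathbb E\min\{K,\min_jS_j\}.\tag{3}
$$

We show that the right side is at most $1/\eta$. Put $g(u)=1/(1-u^{1/d})$ and $W=\min_j(1-1/S_j)^d$, so that $\min_jS_j=g(W)$. By Lemma 5.4(1), for $u\in[0,1]$,

$$
\mathbb P\big((1-1/S_j)^d\le u\big)=\frac{\int_0^{u^{1/d}}y^{d-1}(1-y)^{-1/2}\,dy}{\mathrm B(\frac12,d)}\ge\frac u{d\,\mathrm B(\frac12,d)}\ge\frac u{\sqrt{\pi K/2}}.
$$

The last step uses log-convexity of the Gamma function.

Let $u_0=(1-\eta)^d$, $u_1=u_0/2$ and $L=2\log(2K)$. The choice of $M$ gives $\mathbb P(W>u_1y)\le e^{-Ly}$ for all $y\ge0$. Since $1/d\le2$ and $L\ge\log16$,

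$$
\mathbb E\big[(W/u_1)^{1/d};\,W>u_1\big]\le e^{-L}\Big(1+\frac2L+\frac2{L^2}\Big)\le\frac1{2K^2}.
$$

Next, $\min\{K,g(u)\}\le1+Ku^{1/d}$. If $g(u)\le K$, this follows from $g=1+gu^{1/d}$. Otherwise it follows from $u^{1/d}>1-1/K$. Hence

$$
\mathbb E\min\{K,g(W)\}\le g(u_1)+\frac{u_1^{1/d}}{2K}.
$$

Finally,

$$
g(u_0)-g(u_1)\ge u_0^{1/d}-u_1^{1/d}\ge\frac{\log2}d\,u_1^{1/d}\ge\frac{u_1^{1/d}}{2K}.
$$

So (3) is at most $g(u_0)=1/\eta$, and (1) holds in expectation.

#### Step 3: Removing the randomness

The left sides of (1) form an integrable random vector in $\mathbb R^K$. Its mean lies in the convex hull of its range. By Carathéodory's theorem, the mean is a convex combination of at most $K+1$ realizations.

Let $q^1,\dots,q^J$ list the vectors used by these realizations, so that $J\le(K+1)M+1$. Then the following polytope is nonempty:

$$
\gamma(x,j)\ge0,\qquad\sum_j\gamma(x,j)=1\ \ \forall x,\qquad\sum_{x,j}\gamma(x,j)h_a(x)\frac{p_a(x)}{q^j_a}\le\frac1\eta\sum_xh_a(x)\ \ \forall a.
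$$

A vertex $\gamma$ has at most $|\mathcal X|+K$ positive coordinates. So at most $K$ contexts are split among several vectors. This counting argument is familiar from Lenstra, Shmoys and Tardos (1990).

Set $q(x)=\sum_j\gamma(x,j)q^j$. Convexity of $y\mapsto1/y$ gives (1), and $q$ takes at most $J+K\le(K+1)(M+1)$ values. Since $\log(2K)\le1.05\sqrt K$,

$$
(K+1)(M+1)\le(K+1)(5.3K+2)(1-\eta)^{-d}\le10K^2(1-\eta)^{-d}.
$$

This proves Proposition 5.3 and Theorem 5.1. ∎

### 5.3 Proof of Theorem 5.2

Write $F_K(\ell)=1-e^{-2\ell/(K-1)}$. We first show that, for $2\le k\le K$ and $m>10k^2$,

$$
\mathrm{eff}_K(m)\ge\frac{F_k(\log(m/10k^2))}{\lceil K/k\rceil}.\tag{4}
$$

Fix an allocation $w$. Split the arms into nonempty groups $I_1,\dots,I_k$ of size at most $\lceil K/k\rceil$. Apply Proposition 5.3 with $k$ coordinates, $\eta=F_k(\log(m/10k^2))$, and

$$
p_i(x)=\sum_{b\in I_i}w(b|x),\qquad h_i(x)=\sum_{b\in I_i}\frac{\zeta(x)\sigma^b(x)^2}{w(b|x)V^b(w)}.
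$$

Note that $\sum_xh_i(x)=|I_i|$. We obtain at most $m$ strata $z$, with vectors $q(z)\in\mathcal S_k$.

Within each group we use a variance-proportional rule, as in Kato et al. Put $v_a(z)=\sum_{x\in z}\zeta(x)\sigma^a(x)^2/V^a(w)$, and for $a\in I_i$ let

$$
\widetilde w(a|z)=q_i(z)\,\frac{v_a(z)}{\sum_{b\in I_i}v_b(z)}.
$$

Since $w(b|x)\le p_i(x)$ for $b\in I_i$,

$$
\frac{V^a(\widetilde w)}{V^a(w)}=\sum_z\frac{\sum_{b\in I_i}v_b(z)}{q_i(z)}\le\sum_xh_i(x)\frac{p_i(x)}{q_i(x)}\le\frac{|I_i|}\eta.
$$

This proves (4).

Now let $\ell=\log m$. The function $F_K$ is increasing and concave, with $F_K(0)=0$. So $F_K(\ell')/F_K(\ell)$ lies between $1$ and $\ell'/\ell$. Theorem 3.3 therefore gives

$$
\mathrm{eff}_K(m)\le F_K(\ell+\tfrac12)\le\Big(1+\frac1{2\ell}\Big)F_K(\ell).
$$

For the other direction there are two cases.

- If $K\le\ell^3$, use (4) with $k=K$. The argument of $F_K$ is $\ell-O(\log\ell)$, which gives the claim.
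- If $K>\ell^3$, use $k=\lceil\ell^2\rceil$. The numerator of (4) is $(1-O(\log\ell/\ell))\,2\ell/k$, and the denominator is $(1+O(1/\ell))K/k$. Since $F_K(\ell)\le2\ell/(K-1)$, the claim follows. ∎

## 6 Related Work

### 6.1 Literature on BAI

Kato et al. (2022) introduced the criterion and the class of strategies used here. Contexts in fixed-confidence BAI are studied by Kato and Ariu (2021), Russac et al. (2021), and Cho and Kallus (2026). These works do not optimize over a bounded number of strata.

Proposition 3.1 adapts the argument of Kaufmann, Cappé and Garivier (2016). The two-stage strategy in Appendix C is a batched elimination design of the kind analyzed by Imbens, Qin and Wager (2025).

### 6.2 Literature on Stratified Experiments

The closest work in motivation is Tabord-Meehan (2023). He optimizes strata and their assignment probabilities over trees of a given depth, with an extension to multiple treatments. Our results bound what any such class can guarantee, relative to unrestricted allocation.

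In survey sampling, Dalenius and Hodges (1959) and Cochran (1961) study the choice of strata along one variable. Wright (1983) approximates optimal inclusion probabilities by stratification. Bai, Liu, Shaikh and Tabord-Meehan (2023) and Zhao and Hu (2026) study stratification as a means of balancing covariates. That role differs from ours, since our estimator already adjusts for the full context.

### 6.3 Literature on Quantization

The power $m^{-2/(K-1)}$ is known for the loss of mutual information when the output of a $K$-input channel is quantized. Tal (2017) proves the lower bound and Kartowsky and Tal (2019) the upper bound; see also Bhatt, Nazer, Ordentlich and Polyanskiy (2021). Tang (2022) studies KL coverings of the simplex. As far as we know, the upper and lower constants in these works differ by factors that grow with $K$. A KL guarantee also does not control the inverse probabilities in $V^a$.

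Random codebooks go back to Shannon (1959), and our formula has the form of his Gaussian rate–distortion function. Lemma 5.4(1) is a spherical form of the stability of the Lévy distribution; see Shepp (1964) and Pillai and Meng (2016). We have not seen Lemma 3.2 or Lemma 5.4(2) elsewhere.

## 7 Discussion

### 7.1 General Context Spaces

The bound $\Omega_m^*\le\Omega^*/\eta$ for $m\ge10K^2(1-\eta)^{-d}$ holds on any context space, provided the variances are bounded above and away from zero.

To see this, round each $\sigma^a(x)$ up to a power of $1+\epsilon$, and treat the rounded vector as a finite context. Averaging an allocation over each cell shows, by Jensen's inequality, that $\Omega^*$ grows by a factor of at most $(1+\epsilon)^2$. Strata for the rounded environment are strata for the original one, with no larger variances. Their number does not depend on $\epsilon$, so we may let $\epsilon\to0$.

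### 7.2 A Consequence for Mutual Information

Let $(A,X)$ have a positive joint law on $[K]\times\mathcal X$. Apply Proposition 5.3 with $p_a(x)=\mathbb P(A=a\mid X=x)$ and $h_a(x)=\mathbb P(A=a,X=x)$. Then $Z=q(X)$ satisfies

$$
I(A;X)-I(A;Z)\le\mathbb E\,\mathrm{KL}(p(X)\|q(X))\le\log\mathbb E\,S(p(X),q(X))\le\log(1/\eta).
$$

So $m>10K^2$ output levels lose at most $-\log\big(1-(10K^2/m)^{2/(K-1)}\big)$ nats. The leading constant $(10K^2)^{2/(K-1)}$ tends to one as $K$ grows.

### 7.3 Limitations

Our bounds are worst-case, and a particular environment may need far fewer strata. The upper bound uses known variances, whereas the lower bounds hold even when the variances are known. We have not determined the polynomial factor in $m_K(\eta)$.

Without asymptotic invariance, our result is sharp only on the side of necessity. Since $\Omega_m^*\le2\Lambda_m^*$, Proposition 3.1 shows that the strategy of Section 4 attains at least a fraction $\eta(K-1)/(2K)$ of the best exponent over all strategies. Whether the rate in Theorem 3.4 also suffices against that benchmark remains open.

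## 8 Conclusion

We determined how many strata are needed to keep the gain from context-dependent allocation in small-gap BAI. The worst-case efficiency of $m$ strata is asymptotically $1-m^{-2/(K-1)}$, and sampling vectors drawn from Jeffreys' prior attain it. With two arms, the loss decays like $m^{-2}$. With many arms, any fixed level of efficiency requires exponentially many strata.

## Appendix A. Proof of Proposition 3.1

**Attainability.** Run the rules of Section 4.2 with a fixed allocation $w$, and let $\delta\in(0,1)$. By Chernoff's bound, every pair $(a,x)$ is observed at least $(1-\delta)T\zeta(x)w(a|x)$ times, except with probability $K|\mathcal X|e^{-cT}$. The constant $c>0$ does not depend on $\mu$.

Condition on contexts and arms for which these counts hold. The $\widehat\mu^a$ are then independent Gaussians, with means $\bar\mu^a$ and variances at most $V^a(w)/((1-\delta)T)$. So if $\Delta(\mu)\ge\Delta$,

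$$
\mathbb P_\mu(\widehat a_T\ne a^*)\le K\exp\Big(-\frac{(1-\delta)T\Delta^2}{2\Omega(w)}\Big)+K|\mathcal X|e^{-cT}.
$$

The second term does not affect the exponent once $\Delta$ is small. Letting $\delta\to0$ gives $\Gamma\ge1/(2\Omega(w))$.

**Change of measure.** Take an $m$-strata strategy with $\Gamma>0$. Its error probability tends to zero for every $\mu$. Because $X_t$ is independent of the past, $\kappa_{T,\nu}(\cdot|x)$ depends only on $f(x)$.

Let $\kappa$ be a limit point of $\kappa_{T,\nu}$, and put $w=(1-\delta)\kappa+\delta/K$. This allocation is constant on strata. For a set $I$ of arms, obtain $\mu$ from $\nu$ by adding $\pm\lambda\sigma^a(x)^2/w(a|x)$ to $\nu^a(x)$ for each $a\in I$. This moves the marginal mean of arm $a$ by $\pm\lambda V^a(w)$.

Suppose that $a^*(\mu)\ne a^*(\nu)$, and let $E=\{\widehat a_T=a^*(\nu)\}$. The chain rule and data processing (Kaufmann et al., 2016, Lemma 1) give

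$$
T\sum_{a,x}\zeta(x)\kappa_{T,\nu}(a|x)\frac{(\mu^a(x)-\nu^a(x))^2}{2\sigma^a(x)^2}\ge\mathbb P_\nu(E)\log\frac1{\mathbb P_\mu(E)}-\log2.
$$

Since $\mathbb P_\nu(E)\to1$ and $\kappa\le w/(1-\delta)$,

$$
\liminf_{T\to\infty}-\frac1T\log\mathbb P_\mu(\widehat a_T\ne a^*(\mu))\le\frac{\lambda^2}{2(1-\delta)}\sum_{a\in I}V^a(w).\tag{5}
$$

**Converse in part 1.** By invariance, one limit point $\kappa$ serves for every $\nu$. Choose $a\ne b$ attaining the maximum in $\Omega(w)$. Let $\nu^a\equiv0$ and $\nu^b\equiv\delta\Delta$, and give all other arms the constant mean $-\Delta$.

Raise arm $a$ and lower arm $b$, with $\lambda=(1+\delta)\Delta/\Omega(w)$. Then $a^*(\mu)=a$ and $\Delta(\mu)=\Delta$. By (5),

$$
\Gamma\le\frac{(1+\delta)^2}{2(1-\delta)\Omega_m^*}.
$$

Let $\delta\to0$.

**Part 2.** Take $0<\gamma<\Gamma$. Choose $\Delta$ so that the exponent is at least $\gamma\Delta^2$ whenever $\Delta(\mu)\ge\Delta$.

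For each $b$, let $\nu$ give arm $b$ the constant mean $\delta\Delta$ and all other arms mean zero. Let $w^b$ be the resulting allocation. For $a\ne b$, raise arm $a$ with $\lambda=(1+\delta)\Delta/V^a(w^b)$. The new gap is $\Delta$, so (5) gives

$$
V^a(w^b)\le v:=\frac{(1+\delta)^2}{2(1-\delta)\gamma}.
$$

The average $\bar w=K^{-1}\sum_bw^b$ is constant on strata. Also $\bar w(a|x)$ is at least $(K-1)/K$ times the average of $w^b(a|x)$ over $b\ne a$. By convexity, $V^a(\bar w)\le vK/(K-1)$ for all $a$. Hence $\Lambda_m^*\le vK/(K-1)$. Let $\delta\to0$ and $\gamma\uparrow\Gamma$. ∎

## Appendix B. Proofs of Lemma 3.2 and Theorem 3.3

### B.1 Proof of Lemma 3.2

For an integer $j\ge1$ and $c>0$,

$$
\int_0^\infty\frac{y^{2j-1}}{(2j-1)!}\,e^{-y^2/c}\,dy=\frac{(j-1)!\,c^j}{2\,(2j-1)!}=\frac{(c/4)^j}{(\frac12)_j}.\tag{6}
$$

Fix $N$ and let $I=\{a:N_a>0\}$. We evaluate

$$
\int_{(0,\infty)^I}\exp\Big(-\sum_{a\in I}\frac{y_a^2}{q_a}\Big)\prod_{a\in I}\frac{y_a^{2N_a-1}}{(2N_a-1)!}\,dy
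$$

in two ways. Integrating each coordinate by (6) gives $4^{-n}\prod_aq_a^{N_a}/(\frac12)_{N_a}$.

Alternatively, write $y=rp$ with $r=\sum_ay_a$. The product measure becomes $r^{2n-1}dr/(2n-1)!$ times the $\mathrm{Dirichlet}(2N)$ law of $p$. Applying (6) with $c=1/S(p,q)$ gives $4^{-n}\,\mathbb E[S(p,q)^{-n}\mid N]/(\frac12)_n$. Hence

$$
\mathbb E[S(p,q)^{-n}\mid N]=(\tfrac12)_n\prod_a\frac{q_a^{N_a}}{(\frac12)_{N_a}}.
$$

The probability of a count vector $N$ is

$$
\frac{n!}{\prod_aN_a!}\cdot\frac{\prod_a(\frac12)_{N_a}}{(\frac K2)_n}.
$$

Multiply and sum over $N$. The multinomial theorem gives $\beta_n(\sum_aq_a)^n=\beta_n$. ∎

### B.2 Proof of Theorem 3.3

**The environment $\mathcal E_{n,\epsilon}$.** Draw $p\sim\pi_n$. Let the context be $X=(\lfloor p_a/\epsilon\rfloor)_{a\in[K]}$, which takes finitely many values. Put $\sigma^a(X)=\epsilon(X_a+1)$, so that $p_a<\sigma^a(X)\le p_a+\epsilon$.

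By symmetry, $\mathbb E\,p_a=1/K$. So the allocation $w^0(a|x)\propto\sigma^a(x)$ satisfies

$$
V^a(w^0)=\mathbb E\Big[\sigma^a(X)\sum_b\sigma^b(X)\Big]\le\frac{(1+K\epsilon)^2}K.\tag{7}
$$

Now let $w$ take values in $\{q^1,\dots,q^m\}$. By Jensen's inequality and Lemma 3.2,

$$
\sum_aV^a(w)\ge\mathbb E\min_jS(p,q^j)\ge\Big(\mathbb E\sum_{j=1}^mS(p,q^j)^{-n}\Big)^{-1/n}=(m\beta_n)^{-1/n}.\tag{8}
$$

Since $\Omega(w)\ge\frac2K\sum_aV^a(w)$, (7) and (8) give $\Omega^*/\Omega_m^*\le(1+K\epsilon)^2(m\beta_n)^{1/n}$. Letting $\epsilon\to0$ proves $\mathrm{eff}_K(m)\le(m\beta_n)^{1/n}$.

**Choice of $n$.** Fix $\eta\in(0,1)$ and let $\phi(s)=\log\big(\eta(1+d/s)\big)$. Then

$$
\log(\eta^n/\beta_n)=\sum_{i=0}^{n-1}\phi(i+\tfrac12).
$$

The function $\phi$ is convex and decreasing, and it vanishes at $s^*=d\eta/(1-\eta)$. Let $n(\eta)$ be the number of integers $i\ge0$ with $i+\frac12<s^*$. With $n=n(\eta)$, the sum equals $\sum_{i\ge0}\phi_+(i+\frac12)$, where $\phi_+=\max\{\phi,0\}$.

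Because $\phi_+$ is convex, the trapezoid rule on $[\frac12,\infty)$ gives

$$
\int_0^\infty\phi_+-\sum_{i\ge0}\phi_+(i+\tfrac12)\le\int_0^{1/2}\big(\phi_+(s)-\phi_+(\tfrac12)\big)\,ds\le\int_0^{1/2}\log\frac1{2s}\,ds=\frac12.
$$

Direct integration gives $\int_0^\infty\phi_+=-d\log(1-\eta)$. Therefore

$$
\eta^{n(\eta)}/\beta_{n(\eta)}\ge e^{-1/2}(1-\eta)^{-d}.\tag{9}
$$

Suppose that $\eta\le\inf_{n\ge1}(m\beta_n)^{1/n}$. Then $m\ge\eta^n/\beta_n$ for all $n\ge1$, and trivially for $n=0$. By (9), $m\ge e^{-1/2}(1-\eta)^{-d}$, that is, $\eta\le1-(\sqrt e\,m)^{-1/d}$. This proves the remaining claims. ∎

## Appendix C. Proof of Theorem 3.4

Fix $0<\eta'<\eta$. Take $\mathcal E_{n,\epsilon}$ with $n=n(\eta')$ and $\epsilon=K^{-2}$, and let $K\to\infty$. Then $n$ is of order $K$. The moments of the Dirichlet and multinomial laws give

$$
\mathbb E\,p_a^2=\mathbb E\,\frac{2N_a(2N_a+1)}{2n(2n+1)}\le\frac3{K^2}+\frac3{2nK}.
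$$

So $\mathbb E[\sigma^a(X)^2]=O(K^{-2})$.

Consider the following unrestricted strategy, with $k=\lceil\sqrt K\rceil$ and $\tau=K^{-1/4}$.

1. For $\lfloor(1-\tau)T\rfloor$ rounds, sample from $w^0$. Keep the $k$ arms with the largest $\widehat\mu^a$.
2. In the remaining rounds, sample the kept arms uniformly. Recommend the best of them according to the second-stage data.

As in Appendix A, shortfalls in the sample counts do not affect $\Gamma$.

If the best arm is dropped, its estimate is at most the average estimate of some $k$ other arms. By (7), the difference between these two quantities is Gaussian, with mean at least $\Delta$ and variance at most $(1+o(1))/(KT)$. The number of possible sets of $k$ arms does not depend on $T$. So this event has exponent at least $(1-o(1))K\Delta^2/2$.

In the second stage, each difference of estimates has variance $O(k/(K^2\tau T))=O(K^{-5/4}/T)$. So errors there have a larger exponent. The strategy therefore has $\Gamma\ge(1-o(1))K/2$.

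On the other hand, (8) gives $\Lambda_m^*\ge K^{-1}(m\beta_n)^{-1/n}$. By Proposition 3.1(2), every $m$-strata strategy has

$$
\Gamma\le\frac{K^2}{2(K-1)}(m\beta_n)^{1/n}.
$$

If $m$ strata retain a fraction $\eta$ of the best exponent, then $(m\beta_n)^{1/n}\ge(1-o(1))\eta\ge\eta'$ for large $K$. By (9), $m\ge e^{-1/2}(1-\eta')^{-d}$. Letting $\eta'\uparrow\eta$ completes the proof. ∎
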